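\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\ALG}{\textbf{ALG}}
\newcommand{\OPT}{\textbf{Opt}}
\newcommand{\DIG}{\textbf{Digest}}

\title{Clock Synchronization in Highly Dynamic Networks:\\ Near-Optimal Accuracy with Constant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study external clock synchronization by anonymous sensors that take noisy measurements of each other's clocks, in an order fixed by an adversary. Feinerman and Korman showed that on independent meeting patterns a weighted-average rule is $\Delta_0$-competitive with the best unrestricted algorithm. Here $\Delta_0$ is the largest product of variance and Fisher information among the error distributions. It equals one only for Gaussians and can be arbitrarily large.

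We reduce the ratio to $1+\epsilon$, at every sensor and every time, in two cases: for log-concave distributions on all independent patterns, and for arbitrary smooth distributions when every sensor keeps making observations, however slowly. In all remaining non-Gaussian cases the ratio is strictly below $\Delta_0$. Independence of the pattern is needed only within a constant radius. The algorithm is exactly unbiased, stores four real numbers and constantly many bits, and performs constantly many operations per observation. The constants depend on the distributions and on $\epsilon$, but not on the number of sensors or on time. The main tool is a locality theorem: for log-concave errors, a bounded part of a sensor's history contains almost all the information in it about the sensor's clock, up to an additive error that is uniform over all histories.
\end{abstract}

\section{Introduction}

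\subsection{Background and Motivation}

How much accuracy does a distributed system lose when its members can keep and pass on only a few numbers? Clock synchronization is a natural setting for this question. Measurements between clocks are corrupted by unknown delays, and a mobile sensor cannot choose whom it measures. It must therefore rely on what other sensors have learned, and they must summarize that knowledge for it.

Feinerman and Korman \cite{FK} studied this problem by competitive analysis; see also \cite{KGF}. Their benchmark $\OPT$ knows the meeting pattern and all error distributions, and has unlimited memory and communication. Their main theorem \cite[Theorem 1.2]{FK} concerns \emph{independent} patterns, in which two sensors that meet have disjoint histories. It says that a weighted-average algorithm, $\ALG$, always has variance at most $\Delta_0$ times that of $\OPT$, where $\Delta_0$ is the \emph{initial Fisher-tightness}. They also show that the ratio tends to one with time if the noise is Gaussian and all sensors observe at the same pace. They leave dependent patterns open.

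We know of no later improvement of this ratio. Korman and Vacus \cite{KV} prove that weighted averages are optimal in a related Gaussian alignment problem. Nonlinear distributed estimators have been analyzed asymptotically in time, for sensors that keep sampling the unknown parameter \cite{KM,VJBK}. Here each sensor samples the global time only once, and the guarantee must hold from the first round.

On an independent pattern, optimal estimation amounts to belief propagation on a tree. Whether distant information matters for it is the \emph{boundary irrelevance} question studied for block models \cite{MX,ACGP}. The answer is positive for the symmetric binary model \cite{YP} and can be negative for Potts models \cite{GP}. Bounded memory can also make message passing strictly weaker than belief propagation \cite{JKLM}. So it is not evident that constant memory can come close to $\OPT$.

\subsection{Our contribution}

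\paragraph{Lower bounds on optimal performance.}
The bound of \cite{FK} uses the Cram\'er--Rao inequality, which is in general not tight for a sensor with few observations. We bound $\OPT$ instead by an estimator that is told the true errors of all distant sensors. For log-concave distributions we prove that this help is almost worthless, uniformly over trees of any depth and any degrees (Theorem~\ref{thm:local}). For general distributions we prove a strict form of the Cram\'er--Rao bound (Lemma~\ref{lem:strict}).

\paragraph{A nearly optimal elementary algorithm.}
Let $\gamma$ be nondecreasing and unbounded. A pattern is \emph{$\gamma$-fair} if, by the end of each of its rounds $t$, every sensor has made at least $\gamma(t)$ observations. A pattern is \emph{$r$-independent} if the first $r$ levels of every history look like those of an independent pattern (Section~\ref{sec:model}). Independent patterns are $r$-independent for every $r$.

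\begin{theorem}\label{thm:main}
Fix a finite family $\cF$ of smooth densities, $\epsilon>0$, and $\gamma$ as above. There are an integer $r$ and a deterministic, anonymous, elementary algorithm $\DIG$ such that, at every sensor and every round of every $(r+1)$-independent pattern, the opinion is unbiased and the following hold.
\begin{enumerate}
\item If the densities in $\cF$ are log-concave, $\DIG$ is $(1+\epsilon)$-competitive.
\item For every $\cF$, $\DIG$ is $(1+\epsilon)$-competitive if the pattern is $\gamma$-fair.
\item For every $\cF$ with $\Delta_0>1$, $\DIG$ is $\lambda$-competitive, where $\lambda<\Delta_0$ depends only on $\cF$.
\end{enumerate}
\end{theorem}

Thus the ratio of \cite{FK} is improved for every family for which it is not already one. A better analysis of $\ALG$ could not give this result, as the next statement shows. It also shows that the \emph{Fisher Channel Capacity} $J_N$, which by \cite{FK} bounds the information gained per observation, is achievable for every smooth noise density $N$.

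\begin{corollary}\label{cor:capacity}
The algorithm can be chosen so that, on $\gamma$-fair independent patterns, a sensor with sufficiently many observations $k$ has variance at most $(1+\epsilon)/(kJ_N)$. The competitive ratio of $\ALG$ is at least $\var(N)J_N$.
\end{corollary}

For example, let all errors have density proportional to $e^{-|x|^p}$, $p\ge2$. The ratio of $\ALG$ is then exactly $\Delta_0$, which is asymptotic to $p/3$ for large $p$. That of $\DIG$ is at most $1+\epsilon$.

The improvement has a price. $\ALG$ stores one real number and needs only variances. $\DIG$ stores four real numbers and some bits, makes comparisons, and uses finite tables computed from $\cF$. The number of bits and the size of the tables depend on $\cF,\epsilon,\gamma$, and we give no explicit bounds on them.

\section{Preliminaries}

\subsection{The Model}\label{sec:model}

\paragraph{Opinions and communication.}
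We use the drift-free model of \cite{FK}. An adversary picks a time $\tau^*\in\mathbb R$. Sensor $a$ starts with the opinion $x_a(0)=\tau^*+\xi_a$, where $\xi_a$ has density $\Phi_a\in\cF$, and may shift its opinion in every round. A meeting pattern, fixed in advance, lets each sensor observe at most one other sensor per round. When $a$ observes $b$, it receives a message from $b$ and the measurement $\tilde d_{ab}=x_b-x_a+\eta$, where $\eta$ has density $N\in\cF$. All initial errors and noises are independent. Messages carry relative information only, not absolute clock readings.

\paragraph{Histories and independence.}
The \emph{history tree} $T_a(0)$ is a single vertex $a$. If $a$ observes $b$ in round $t$, then $T_a(t)$ is obtained by attaching a copy of $T_b(t-1)$ as the last child of the root of $T_a(t-1)$. The new edge stands for this observation. Otherwise $T_a(t)=T_a(t-1)$. A pattern is \emph{independent} if no sensor appears twice in a history tree. It is \emph{$r$-independent} if, in every history tree,
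\begin{itemize}
\item the vertices of depth at most $r$ are distinct sensors, and
\item every observation in the tree that involves a sensor of depth less than $r$ is one of the edges between depths $0$ and $r$.
\end{itemize}
This allows heavy dependence. Take any number of layers, each a copy of $\mathbb Z_{2^r}$. Let sensor $i$ of layer $\ell$ observe sensors $i$ and $i+2^{\ell\bmod r}$ of layer $\ell-1$, after they have finished. The pattern is $r$-independent, although the histories of two sensors that meet may almost coincide.

\subsection{Elementary algorithms and competitive analysis}

We call an algorithm \emph{elementary} if its state and messages consist of constantly many reals and bits, and it handles an observation with constantly many arithmetic operations and comparisons, using a fixed finite table of constants. As noted above, this is somewhat more liberal than the definition in \cite{FK}.

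As in \cite[Section 4]{FK}, the opinion of $\OPT$ at sensor $a$ and round $t$ may be any function of $x_a(0)$ and of the shift-corrected measurements $\xi_w-\xi_v+\eta$ of the observations in $T_a(t)$. Its variance is taken at the worst $\tau^*$. An algorithm is \emph{$\lambda$-competitive} on a pattern if its variance is at most $\lambda$ times that of $\OPT$ at every sensor and round.

\subsection{Fisher information}

A density $\Phi$ is \emph{smooth} if it is positive and differentiable, with mean zero, finite variance $\sigma_\Phi^2$, and finite Fisher information $J_\Phi=\int\Phi'^2/\Phi$. Its score is $\rho_\Phi=-\Phi'/\Phi$. If $X\sim\Phi$ and $F$ is locally absolutely continuous with $F(X)\in L^2$ and $F'(X)\in L^1$, then
\begin{equation}\label{eq:ibp}
\E[F(X)\rho_\Phi(X)]=\E F'(X),
\end{equation}
because $F\Phi$ and its derivative are integrable. Hence $\Delta(\Phi):=\sigma_\Phi^2J_\Phi\ge1$, with equality exactly for Gaussians. Let $\Delta_0$, $\sigma^2$ and $J$ be the maxima over $\cF$ of $\Delta(\Phi)$, $\sigma_\Phi^2$ and $J_\Phi$. We write $\sigma_v,\rho_v$ for $\sigma_{\Phi_v},\rho_{\Phi_v}$, and $\mmse(X\mid\cG)=\E\var(X\mid\cG)$. Constants $C$ do not depend on the tree.

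\subsection{The tree model}

A \emph{shape} $T$ is a finite ordered rooted tree with a density from $\cF$ at each vertex. Its model has independent variables $\xi_v\sim\Phi_v$ and $\eta_{vw}\sim N$, and a measurement $D_{vw}=\xi_w-\xi_v+\eta_{vw}$ for each vertex $v$ and child $w$. The root is $a$. Its children $b_1,\dots,b_k$ have subtrees $T_1,\dots,T_k$. We put $\eta_i=\eta_{ab_i}$, $Z_i=\xi_{b_i}+\eta_i$ and $D_i=Z_i-\xi_a$.

Let $T^j$ be the shape obtained by keeping depths at most $j$, and only the first $j$ children of each vertex. Let $q_j(x)$ be the cell containing $x$ in the partition of $\mathbb R$ by the points of $2^{-j}\mathbb Z\cap[-j,j]$. We use three kinds of information, identified with the $\sigma$-fields they generate:
\begin{itemize}
\item $Y^j$ consists of the measurements in $T^j$.
\item The \emph{digest} $L^j$ consists of the shape $T^j$ and the values $q_j(D_{vw})$ on its edges. Over all shapes it has finitely many possible values.
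\item $W^j$ consists of all measurements in $T$ and all $\xi_v$ of depth at least $j$.
\end{itemize}
Thus $L^j$ increases with $j$, $W^j$ decreases with $j$, and every $L^j$ is contained in every $W^{j'}$. There are finitely many shapes $T^j$. So, by martingale convergence, for fixed $j$ and Lipschitz $f$,
\begin{equation}\label{eq:quant}
\mmse(f(\xi_a)\mid L^r)\le\mmse(f(\xi_a)\mid Y^j)+o(1)\qquad(r\to\infty),
\end{equation}
uniformly over $T$.

Write $V(\cG)=\mmse(\xi_a\mid\cG)$. For information $\cG$ about the subtree $T_i$, write
\[
V_i(\cG)=\mmse(\xi_{b_i}\mid\cG),\qquad I_i(\cG)=\E\big(\E[\rho_N(\eta_i)\mid Z_i,\cG]\big)^2 .
\]
In $V_i(L^j)$, $I_i(W^j)$ and so on, the argument refers to $T_i$. The quantity $I_i(\cG)$ is the Fisher information delivered by the $i$th observation, and it increases with $\cG$. By \eqref{eq:ibp}, $\E[(Z_i-\E[\xi_{b_i}\mid\cG])\rho_N(\eta_i)]=1$. Cauchy--Schwarz therefore gives
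\begin{equation}\label{eq:I}
\frac1{2\sigma^2}\le\frac1{V_i(\cG)+\sigma_N^2}\le I_i(\cG)\le J_N .
\end{equation}

\section{Technical difficulties}

The natural approach is to pass on an approximate posterior. But approximation errors may then accumulate along histories of unbounded depth. They also create bias, and a sensor with $k$ observations needs a bias of order at most $k^{-1/2}$. We avoid both problems by passing on the digest. It is updated without error, and its law is known exactly because it contains its own shape.

Two difficulties remain. First, we must show that the digest loses little, with no bound on degrees and no lower bound on the curvature of the log-densities. We use the fact that the optimal error is a monotone, translation-equivariant function of the initial errors. This bounds the \emph{sum} of its correlations with bounded monotone functions of them, and a coupling turns that bound into locality.

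Second, the variance of $\OPT$ can be of order $1/k$, so a small additive loss is unacceptable when $k$ is large. In that regime we compare Fisher information observation by observation, and extract it in blocks of constant length.

\section{Lower bounds on the variance of $\OPT$}

Fix $r\ge1$ and put $V^*=V(W^{r+1})$ and $e=\xi_a-\E[\xi_a\mid W^{r+1}]$.

\subsection{Revealing the distant sensors}

For a vertex $v$ with parent $p$, let
\[
S_v=\rho_v(\xi_v)+\sum_{w\text{ child of }v}\rho_N(\eta_{vw})-\rho_N(\eta_{pv}),
\]
omitting the last term at the root. Let $\partial_v$ be the derivative in $\xi_v$ with the measurements and the other initial errors held fixed. The density of $(\xi,D)$ is $\prod\Phi_v(\xi_v)\prod N(D_{vw}+\xi_v-\xi_w)$, and $-S_v$ is $\partial_v$ of its logarithm. As in \eqref{eq:ibp}, $\E[FS_v]=\E[\partial_vF]$. In particular,
\begin{equation}\label{eq:score}
\E[eS_a]=1,\qquad \E[eS_v]=0\quad\text{if }1\le\operatorname{depth}(v)\le r .
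\end{equation}

\begin{lemma}\label{lem:opt}
On an $(r+1)$-independent pattern, the variance of $\OPT$ at a sensor with history tree $T$ is at least $V^*$. Moreover, for every shape,
\[
1/V^*\le J+\sum_{i=1}^kI_i(W^r)\le(k+1)J .
\]
\end{lemma}

\begin{proof}
Tell $\OPT$ the errors of all sensors other than those of depth at most $r$. A measurement between two such sensors is then independent noise. By $(r+1)$-independence, the relevant remaining information is distributed as in the tree model. So we may assume that the opinion is $F(x_a(0),W^{r+1})$.

We use the minimax argument for Pitman's estimator \cite{GS}. Average the squared error over $\tau^*\in[-A,A]$, substitute $x=\tau^*+\xi_a$, and keep only $|x|\le A-R$ and $|\xi_a|\le R$. The average is at least
\[
\frac{A-R}{A}\,\inf_{G}\E\big[(\xi_a-G(W^{r+1}))^2\,\mathbf 1_{|\xi_a|\le R}\big].
\]
Let $A\to\infty$ and then $R\to\infty$. The minimizing $G$ is a truncated conditional mean, which converges to $\E[\xi_a\mid W^{r+1}]$. By Fatou's lemma the limit is at least $V^*$.

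For the second claim, $e$ is determined by $\xi_a$ and the $k$ pairs consisting of $Z_i$ and the information $W^r$ of $T_i$. These $k+1$ objects are independent. The conditional expectation of $S_a$ given them is therefore a sum of independent centered terms, with total variance $J_{\Phi_a}+\sum_iI_i(W^r)$. Apply Cauchy--Schwarz to \eqref{eq:score}.
\end{proof}

\subsection{Locality for log-concave densities}

\begin{theorem}\label{thm:local}
Let the densities in $\cF$ be log-concave and let $f$ be Lipschitz. Then
\[
\lim_{j\to\infty}\ \sup_T\ \big[\mmse(f(\xi_a)\mid L^j)-\mmse(f(\xi_a)\mid W^j)\big]=0 .
\]
\end{theorem}

The proof uses three monotonicity properties, proved in Appendix~\ref{app:mono}.

\begin{lemma}\label{lem:mono}
Consider a shape with log-concave densities, and let $Y$ be all its measurements.
\begin{enumerate}
\item[(a)] Given $Y$, the errors form a Markov chain down the tree. Each conditional quantile of a child's error is a nondecreasing, $1$-Lipschitz function of its parent's error.
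\item[(b)] Let $B$ be a set of vertices, none an ancestor of another, and let $f$ be $1$-Lipschitz. Then $y\mapsto\E[f(\xi_a)\mid Y,\xi_B=y]$ is $1$-Lipschitz for the maximum norm.
\item[(c)] With the noises held fixed, $e_Y=\xi_a-\E[\xi_a\mid Y]$ is nondecreasing in every $\xi_v$. It increases by $t$ when all $\xi_v$ increase by $t$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Assume that $f$ is $1$-Lipschitz. Take $K$ large, and put $h=\lfloor\sqrt K\rfloor$ and $Y=Y^K$. Let $B$ consist of the vertices that have depth $h$ or at least $K$ children, and have no proper ancestor of either kind. Then $|B|\le K^h$. The set $B$, and all vertices not below it, lie in $T^K$.

Let $G(\xi_B)=\E[f(\xi_a)\mid Y,\xi_B]$. By the Markov property, $G$ is unchanged if we also condition on all errors and measurements below $B$. This enlarged information contains $W^K$. Hence
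\[
\mmse(f(\xi_a)\mid Y)-\mmse(f(\xi_a)\mid W^K)\le\Gamma:=\E\cov(f(\xi_a),G(\xi_B)\mid Y).
\]
By \eqref{eq:quant} and the monotonicity of $W^j$, it suffices to prove that $\Gamma\to0$ as $K\to\infty$, uniformly over $T$. We may assume $B\ne\emptyset$. From now on we work in $T^K$.

\emph{Step 1: a coupling.} Given $Y$, generate $\xi$ from the root down by applying conditional quantile functions to independent uniform variables. Generate $\xi'$ with the same uniform variables, except for a fresh one at the root. Both $(\xi,Y)$ and $(\xi',Y)$ have the law of the model. Put $\omega_v=\xi_v-\xi'_v$. By Lemma~\ref{lem:mono}(a), $\omega_a\omega_v\ge0$ for all $v$, and $|\omega_v|$ does not increase down any path. Given $Y$, $\xi_a$ is independent of $\xi'$, and $\xi'_a$ is independent of $\xi$. So for square-integrable $F$, which may also depend on $Y$,
\begin{equation}\label{eq:couple}
\E\big[(f(\xi_a)-f(\xi'_a))(F(\xi)-F(\xi'))\big]=2\,\E\cov(f(\xi_a),F(\xi)\mid Y).
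\end{equation}
Lemma~\ref{lem:mono}(b) now gives $\Gamma\le\frac12\E[|\omega_a|M]$, where $M=\max_{v\in B}|\omega_v|\le|\omega_a|$. Log-concave densities have exponential tails, so $\E\omega_a^4\le C$. It remains to show that $\Pr(M>\delta)\to0$ uniformly, for each fixed $\delta\in(0,1)$.

\emph{Step 2: vertices with many children.} Suppose that $v\in B$ has at least $K$ children in $T$. Its first $K$ children $w$ lie in $T^K$, and
\[
\xi_v+\frac1K\sum_wD_{vw}=\frac1K\sum_w(\xi_w+\eta_{vw}).
\]
By Chernoff's bound, this exceeds $\delta/2$ in absolute value with probability at most $2e^{-cK}$, where $c=c(\cF,\delta)>0$. The same holds with $\xi'_v$ on the left. So the probability that some such $v$ has $|\omega_v|>\delta$ is at most $4K^he^{-cK}$, which tends to zero.

\emph{Step 3: a bound on the total disagreement.} Choose $R=O(\log K)$ such that $\Pr(|\xi_v|>R)\le K^{-4}$ for all $v$. Let $g$ be truncation to $[-R-1,R+1]$, and put
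\[
\Sigma=\sum_v\omega_a\big(g(\xi_v)-g(\xi'_v)\big).
\]
Every term is nonnegative. By \eqref{eq:couple} for the identity function, $\E\Sigma=2\sum_v\E[e_Yg(\xi_v)]$.

Lemma~\ref{lem:mono}(c) shows that $e_Y$ is Lipschitz in $\xi$ when the noises are fixed. It also shows that its partial derivatives $w_v=\partial e_Y/\partial\xi_v$ are nonnegative and sum to one almost everywhere. Condition on all noises and on all initial errors except $\xi_v$. Let $F_v$ be the distribution function of $\Phi_v$. Then
\[
\cov(e_Y,g(\xi_v))=\int w_v(y)\cov(\mathbf 1_{\xi_v>y},g(\xi_v))\,dy\le2(R+1)\int w_v\,F_v(1-F_v)\,dy .
\]
By log-concavity, $\Phi_v/F_v$ is nonincreasing and $\Phi_v/(1-F_v)$ is nondecreasing. Comparing with the median gives $F_v(1-F_v)\le C\Phi_v$. Since $\E e_Y=0$, averaging yields $\E[e_Yg(\xi_v)]\le C(R+1)\E w_v$. Summing over $v$,
\begin{equation}\label{eq:budget}
\E\Sigma=O(\log K).
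\end{equation}

\emph{Step 4: vertices of depth $h$.} There are at most $K^h$ paths of length $h$ from the root. The probability that on one of them at least $h/2$ non-root vertices have $|\xi_v|>R$ is at most $K^h2^hK^{-2h}$, which tends to zero. Suppose that this does not happen, and that a vertex of depth $h$ has $|\omega_v|>\delta$. Then all its ancestors have $|\omega|>\delta$ too. At least $h/2$ vertices on its path therefore contribute at least $\delta^2$ each to $\Sigma$. By \eqref{eq:budget} and Markov's inequality, this has probability $O(\log K/(\delta^2h))$, which tends to zero.
\end{proof}

Locality carries over to Fisher information. A child with many observations needs no log-concavity at all. The proof is in Appendix~\ref{app:fisher}.

\begin{lemma}\label{lem:fisher}
For every $\delta>0$ and all sufficiently large $j$, the following hold for all shapes.
\begin{enumerate}
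\item[(a)] If the densities in $\cF$ are log-concave, then $I_i(W^j)\le I_i(L^j)+\delta$.
\item[(b)] For every $\cF$, if $b_i$ has at least $j$ children, then $J_N\le I_i(L^j)+\delta$.
\end{enumerate}
\end{lemma}

\subsection{A strict Cram\'er--Rao bound}

Let hats refer to the model in which each density is replaced by the Gaussian with the same variance, and put $c^*=1/\hat V(W^{r+1})$. Given $W^{r+1}$, the Gaussian posterior has the precision form
\[
\mathcal E(u)=\sum_v\frac{u_v^2}{\sigma_v^2}+\sum_{vw}\frac{(u_v-u_w)^2}{\sigma_N^2},
\]
on vectors $u$ that vanish at depths greater than $r$. So $c^*$ is the minimum of $\mathcal E(u)$ subject to $u_a=1$. Minimizing in each subtree separately shows that the minimum and the minimizer satisfy
\begin{equation}\label{eq:gauss}
c^*=\frac1{\sigma_a^2}+\sum_{i=1}^k\frac1{\hat V_i(W^r)+\sigma_N^2}\le(k+1)J,
\qquad
1-u_{b_i}=\frac{\sigma_N^2}{\hat V_i(W^r)+\sigma_N^2}\ge\frac{\sigma_N^2}{2\sigma^2}.
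\end{equation}
The first formula is the accuracy recursion of $\ALG$. The argument of \cite{FK} corresponds to the bound $1/V^*\le\Delta_0c^*$. We sharpen it in Appendix~\ref{app:strict}.

\begin{lemma}\label{lem:strict}
Suppose $\Delta_0>1$, and let $k_i$ be the number of children of $b_i$. There is $\kappa=\kappa(\cF)>0$ such that, for all $r\ge1$ and all shapes with $k\ge1$,
\[
\frac1{V^*}\le\Delta_0c^*-\kappa\max\Big\{\frac1{k+1},\ \sum_{i=1}^k\frac1{k_i+1}\Big\}.
\]
\end{lemma}

\section{A nearly optimal elementary algorithm}

The algorithm has integer parameters $m\le k_0\le r$. Sensor $a$ keeps its total shift $s_a=x_a-x_a(0)$ and the digest $L_a=L^r$ of its history tree. These two items form its message. It also groups its observations into consecutive \emph{blocks} of length $m$. For this it keeps three reals $p_a,y_a,c_a$, a record $\Lambda$ of the current block, and a counter that stops at $r+1$. Initially the reals are zero, $\Lambda$ is empty, and $L_a$ is one vertex marked $\Phi_a$.

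Number the observations of a block $1,\dots,m$. Its complete record is $\Lambda=\big(q_r(D_i-D_1),L_{b_i}\big)_{i\le m}$. Since $D_i-D_1=Z_i-Z_1$, the record does not involve $\xi_a$. Define
\[
\mu(\Lambda)=\E[Z_1\mid\Lambda],\qquad \hat c=1/\mmse(Z_1\mid\Lambda),
\]
computed in the tree model for the shapes listed in $\Lambda$. The number $\hat c$ depends only on these shapes. It is finite because $Z_1$ has a density and $\Lambda$ takes finitely many values. The values of $\mu$, $\hat c$ and $\E[\xi_a\mid L^r]$ form finite tables.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm $\DIG$.} When $a$ observes $b$, it computes $D=\tilde d_{ab}+s_a-s_b$ and proceeds as follows.
\begin{itemize}
\item \textbf{Update digest.} If this is one of its first $r$ observations, cut $L_b$ to depth $r-1$ and attach it to the root of $L_a$ by an edge marked $q_r(D)$.
\item \textbf{Update block.} If $\Lambda$ is empty, set $p_a=D$. Append $(q_r(D-p_a),L_b)$ to $\Lambda$. If $\Lambda$ now has $m$ entries, set
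\[
y_a\leftarrow y_a+\frac{\hat c}{c_a+\hat c}\big(p_a-\mu(\Lambda)-y_a\big),\qquad c_a\leftarrow c_a+\hat c,
\]
and empty $\Lambda$.
\item \textbf{Update opinion.} Shift the opinion so that $s_a=-\E[\xi_a\mid L_a]$ if $a$ has made at most $k_0$ observations, and $s_a=y_a$ otherwise.
\end{itemize}}}
\medskip

The algorithm is elementary and uses no identities. Its averaging step is that of $\ALG$, applied to blocks.

\begin{lemma}\label{lem:unbiased}
On an $(r+1)$-independent pattern all opinions are unbiased. A sensor with $k$ observations has variance $V(L^r)$ if $k\le k_0$. Otherwise its variance is $1/c_a$, where $c_a$ is the sum of $\hat c$ over its complete blocks.
\end{lemma}

\begin{proof}
The shifts cancel, so $D=\xi_b-\xi_a+\eta$. By induction, $L_a$ is the digest of the history tree. The opinion depends only on depths at most $r+1$ of this tree, where the variables have the law of the tree model. For $k\le k_0$ the error is $\xi_a-\E[\xi_a\mid L^r]$. For each block, $p_a-\mu(\Lambda)=-\xi_a+(Z_1-\mu(\Lambda))$. The terms $Z_1-\mu(\Lambda)$ of different blocks are independent and centered, with variances $1/\hat c$. For $k>k_0$ the error is their average with the deterministic weights $\hat c/c_a$.
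\end{proof}

Let $v(T)$ denote this variance. \emph{For large parameters} will mean: for all large $m$, then all $k_0$ large in terms of $m$, then all $r$ large in terms of both. Finitely many statements of this form can be satisfied together. The next lemma, proved in Appendix~\ref{app:many}, says that many observations are used efficiently.

\begin{lemma}\label{lem:many}
For every $j$ and $\delta>0$ there is $k_1$ such that, for large parameters, every shape with $k\ge k_1$ satisfies $v(T)\le(1+\delta)/\sum_{i=1}^kI_i(L^j)$.
\end{lemma}

The two regimes combine as follows.

\begin{lemma}\label{lem:combine}
Let $\mathcal T$ be a class of shapes, and let $0<\theta_r(T)\le(k+1)J$ for $T\in\mathcal T$. Assume:
\begin{enumerate}
\item[(A)] for each $k_1$, $V(L^r)\le1/\theta_r(T)+o(1)$ as $r\to\infty$, uniformly over $T\in\mathcal T$ with $k<k_1$;
\item[(B)] for each $\delta>0$ there are $j,C$ such that $\theta_r(T)\le\sum_iI_i(L^j)+\delta k+C$ for all $r\ge j$ and $T\in\mathcal T$.
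\end{enumerate}
Then for each $\epsilon>0$ and large parameters, $v(T)\le(1+\epsilon)/\theta_r(T)$ for all $T\in\mathcal T$.
\end{lemma}

\begin{proof}
Choose $\delta$ with $(1+\delta)(1+4\sigma^2\delta)\le1+\epsilon$. Take $j,C$ from (B), and $k_1\ge C/\delta$ as in Lemma~\ref{lem:many}. If $k\ge k_1$, then \eqref{eq:I} gives $\theta_r(T)\le(1+4\sigma^2\delta)\sum_iI_i(L^j)$, and Lemma~\ref{lem:many} applies. If $k<k_1\le k_0$, then $v(T)=V(L^r)$ and $1/\theta_r(T)\ge1/(k_1J)$, so (A) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:opt} and~\ref{lem:unbiased}, it suffices to bound $v(T)/V^*$ for large parameters.

\emph{Part 1.} Apply Lemma~\ref{lem:combine} to all shapes, with $\theta_r=1/V^*$. Condition (A) follows from Theorem~\ref{thm:local} with $f(x)=x$. Condition (B) follows from Lemmas~\ref{lem:opt} and~\ref{lem:fisher}(a), since $I_i(W^r)\le I_i(W^j)$.

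\emph{Part 2.} Take the history trees of $\gamma$-fair patterns, again with $\theta_r=1/V^*$. Let $t_j=\min\{t:\gamma(t)\ge j\}$. A sensor has $k<k_1$ only before round $t_{k_1}$. Its history tree then has depth and degrees less than $t_{k_1}$. So $W^{r+1}=Y^{t_{k_1}}$ for large $r$, and (A) follows from \eqref{eq:quant}. Every child observed after round $t_j$ has at least $j$ children, and at most $t_j$ children are observed earlier. Lemmas~\ref{lem:opt} and~\ref{lem:fisher}(b) give (B) with $C=(t_j+1)J$.

\emph{Part 3.} We first compare $\DIG$ with the Gaussian model. Fix $\delta>0$. Theorem~\ref{thm:local}, applied to Gaussians, gives $K$ such that $\hat V(Y^K)\le\hat V(W^K)+\delta/2$ for all shapes. The optimal Gaussian estimator is linear, so it has the same mean square error in the true model. Hence $V(Y^K)\le\hat V(Y^K)$. By \eqref{eq:quant} there is $j\ge K$ with
\[
V(L^j)\le\hat V(W^r)+\delta\qquad\text{for all shapes and all }r\ge j .
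\]
This gives (A) for $\theta_r=c^*$. Applied to the subtrees and combined with \eqref{eq:I} and \eqref{eq:gauss}, it gives $c^*\le J+\sum_iI_i(L^j)+k\delta/\sigma_N^4$, which yields (B). Thus, for every $\epsilon'>0$ and large parameters,
\begin{equation}\label{eq:linear}
v(T)\le(1+\epsilon')/c^*\qquad\text{for all shapes.}
\end{equation}

Now fix $\delta\in(0,1)$ with $(1+\delta)^2/(1-\delta)^2\le\lambda_1:=(1+\Delta_0)/2$. By Lemma~\ref{lem:fisher}(b), choose $j$ such that $I_i(L^j)\ge(1-\delta)J_N$ whenever $k_i\ge j$. Take $k_1$ from Lemma~\ref{lem:many}, and an integer $K\ge\max\{j,k_1,J/(\delta J_N)\}$. Note that $K\ge1/\delta$ and that $K$ depends only on $\cF$. There are three cases.

If $k=0$, then $v(T)=\sigma_a^2=V^*$.

Suppose that $k\ge K$ and fewer than $k/K$ children have $k_i<K$. Then $v(T)\le(1+\delta)/((1-\delta)^2kJ_N)$, while $1/V^*\le J+kJ_N\le(1+\delta)kJ_N$. The ratio is at most $\lambda_1$.

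Otherwise either $1\le k<K$, or at least $k/K$ children have $k_i<K$. In both situations the maximum in Lemma~\ref{lem:strict} is at least $(k+1)/(2K^2)\ge c^*/(2K^2J)$. By \eqref{eq:linear}, the ratio is at most $(1+\epsilon')\big(\Delta_0-\kappa/(2K^2J)\big)$. This is less than $\Delta_0$ for some $\epsilon'$ depending only on $\cF$.
\end{proof}

\section{Achieving the Fisher Channel Capacity}

We now prove Corollary~\ref{cor:capacity}. On a $\gamma$-fair pattern, all but at most $t_j$ children have at least $j$ children. Lemmas~\ref{lem:fisher}(b) and~\ref{lem:many} therefore give $v(T)\le(1+\epsilon)/(kJ_N)$ for large parameters and large $k$.

Under $\ALG$, the inverse variance grows by at most $1/\sigma_N^2$ per observation \cite[Section 5]{FK}. Its variance is thus at least $1/(\sigma_a^{-2}+k\sigma_N^{-2})$. Index the sensors by binary strings, and in round $t$ let each observe the sensor that differs from it in bit $t$. This gives independent patterns of any length that are fair for $\gamma(t)=t$. On them $\OPT$ is at least as good as $\DIG$. Letting $k\to\infty$ and then $\epsilon\to0$ shows that the ratio of $\ALG$ is at least $\sigma_N^2J_N$. \qed

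\section{Conclusion}

For log-concave errors, and for all smooth errors on fair patterns, constant memory costs an arbitrarily small fraction of the optimal accuracy. Independence of the pattern is needed only locally.

We have not proved the ratio $1+\epsilon$ for arbitrary smooth families on arbitrary independent patterns. There our improvement over $\Delta_0$ is strict but may be small. The negative results of \cite{GP,JKLM} for discrete models suggest that some hypothesis may be necessary. It is also open how small the digests can be made, and what can be achieved when histories contain short cycles.

\appendix
\begin{center}\textbf{\large APPENDIX}\end{center}

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

For positive functions write $p\preceq p'$ if $p'/p$ is nondecreasing. We use the following classical facts \cite{Karlin,SW}.
\begin{itemize}
\item Products and convolutions of log-concave functions are log-concave.
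\item If $p$ is log-concave and $t\ge0$, then $p\preceq p(\cdot-t)$.
\item The order $\preceq$ is preserved by products and by convolution with a log-concave density.
\item If $p\preceq p'$ are densities, each quantile of $p$ is at most the corresponding quantile of $p'$.
\end{itemize}
The density of $\xi_v$, given the measurements in its subtree, satisfies
\begin{equation}\label{eq:bp}
p_v(x)\propto\Phi_v(x)\prod_{w\text{ child of }v}\int p_w(y)N(D_{vw}+x-y)\,dy .
\end{equation}
So every $p_v$ is positive and log-concave. Log-concavity is propagated along trees in a similar way in \cite{LT}.

(a) This is Efron's monotonicity argument \cite{Efron}. The posterior factorizes over the tree, so it is a Markov chain. Given $Y$ and $\xi_v=x$, the density of a child's error $\xi_w$ is proportional to $p_w(y)N(D_{vw}+x-y)$. This increases with $x$ in the order $\preceq$. The density of $\xi_w-x$ is proportional to $p_w(x+z)N(D_{vw}-z)$, which decreases with $x$. Hence each quantile $Q(x)$ is nondecreasing, and $Q(x)-x$ is nonincreasing.

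(b) The claim is trivial if $a\in B$. Otherwise let $p_v^y$ be given by \eqref{eq:bp}, with $p_w$ replaced by a point mass at $y_w$ for $w\in B$. Let $t=\|y-y'\|_\infty$. For $w\in B$, as functions of $x$,
\[
N(D_{vw}+x-y'_w)\preceq N(D_{vw}+x-t-y_w).
\]
Also $\Phi_v\preceq\Phi_v(\cdot-t)$. Induction up the tree gives $p_a^{y'}\preceq p_a^y(\cdot-t)$, and the same holds with $y$ and $y'$ exchanged. Corresponding quantiles of $p_a^y$ and $p_a^{y'}$ thus differ by at most $t$, and so do the expectations of $f$.

(c) Put $\tilde p_v(z)=p_v(\xi_v+z)$. Then \eqref{eq:bp} becomes
\[
\tilde p_v(z)\propto\Phi_v(\xi_v+z)\prod_w\int\tilde p_w(z')N(\eta_{vw}+z-z')\,dz' .
\]
Increasing one $\xi_v$ lowers the single factor $\Phi_v(\xi_v+\cdot)$ in the order $\preceq$. It therefore lowers $\tilde p_a$, whose mean is $-e_Y$. Finally, adding $t$ to every $\xi_v$ leaves $Y$ unchanged and so adds $t$ to $e_Y$. \qed

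\section{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}

Write $\xi=\xi_{b_i}$. All information refers to $T_i$.

(a) For $\phi\in L^1(\mathbb R)$ put $\phi_\cG(z)=\E[\phi(z-\xi)\mid\cG]$. We claim that, uniformly over shapes,
\begin{equation}\label{eq:L1}
\int\E|\phi_{W^j}(z)-\phi_{L^j}(z)|\,dz\to0 .
\end{equation}
First let $\phi$ be Lipschitz with compact support. Since $L^j\subset W^j$, the difference in Theorem~\ref{thm:local} for $f=\phi(z-\cdot)$ equals $\E|\phi_{W^j}(z)-\phi_{L^j}(z)|^2$. So for each $z$, the supremum of the integrand over shapes tends to zero. This supremum is dominated by the integrable function $2\sum_{\Phi\in\cF}|\phi|*\Phi$, which proves the claim for such $\phi$. The general case follows by density, since the left side of \eqref{eq:L1} is a seminorm in $\phi$ bounded by $2\|\phi\|_1$.

Let $\rho^R$ be $\rho_N$ truncated to $[-R,R]$. Replacing $\rho_N$ by $\rho^R$ changes $\sqrt{I_i(\cG)}$ by at most $\|\rho_N-\rho^R\|_{L^2(N)}$, which tends to zero as $R\to\infty$. After this replacement $I_i(\cG)$ becomes $\E\int A^2/B\,dz$, where $A=(\rho^RN)_\cG$ and $B=N_\cG$. On the convex cone $|A|\le RB$, the partial derivatives of $A^2/B$ are bounded by $2R$ and $R^2$. Apply \eqref{eq:L1} to $\rho^RN$ and to $N$, and then let $R\to\infty$.

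(b) If $b_i$ has at least $K$ children, averaging their measurements gives $V_i(Y^K)\le2\sigma^2/K$. By \eqref{eq:quant}, $V_i(L^j)\to0$ uniformly over subtrees whose root has at least $j$ children. For any Lipschitz $\phi$, estimate $\rho_N(\eta_i)$ by $\phi(Z_i-\E[\xi\mid L^j])$. This gives
\[
\sqrt{J_N-I_i(L^j)}=\sqrt{\mmse(\rho_N(\eta_i)\mid Z_i,L^j)}\le\|\rho_N-\phi\|_{L^2(N)}+\operatorname{Lip}(\phi)\sqrt{V_i(L^j)} .
\]
Choose $\phi$ first and then $j$. \qed

\section{Proof of Lemma~\ref{lem:strict}}\label{app:strict}

Let $u$ be the minimizer in \eqref{eq:gauss}, and put
\[
S=\sum_vu_vS_v=\sum_vu_v\rho_v(\xi_v)+\sum_{vw}(u_v-u_w)\rho_N(\eta_{vw}).
\]
By \eqref{eq:score}, $\E[eS]=1$. The terms on the right are independent and centered, so
\[
\frac1{V^*}\le\E S^2\le\Delta_0c^*-\frac{\Delta_0-\Delta(N)}{\sigma_N^2}\sum_{i=1}^k(1-u_{b_i})^2 .
\]
If $N$ is Gaussian, then $\Delta(N)=1<\Delta_0$. By \eqref{eq:gauss} the subtracted term is then at least a positive constant times $k$, which suffices.

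Suppose that $N$ is not Gaussian. We add further test functions, in the manner of Bhattacharyya \cite{Bh}. Let $\eta\sim N$. For $\phi\in C_c^\infty$ put
\[
g=\phi-\E\phi(\eta),\qquad G=g\rho_N-g',\qquad\beta=\E[G(\eta)\rho_N(\eta)].
\]
Both $g(\eta)$ and $G(\eta)$ are centered. If $\beta=0$ for every $\phi$, then $N''=N'^2/N-J_NN$ in the sense of distributions. The right side is integrable, so $N'$ is absolutely continuous and $(\log N)''=-J_N$. This would make $N$ Gaussian. So we can fix $\phi$ with $\beta\ne0$. Define
\[
A_0=g(\eta_1)S_a-g'(\eta_1),\qquad A_i=g(\eta_i)S_{b_i}+g'(\eta_i)\quad(1\le i\le k).
\]
We have $\partial_ae=\partial_a\eta_1=1$, $\partial_{b_i}e=0$ and $\partial_{b_i}\eta_i=-1$. Integration by parts gives $\E[eA_0]=\E g(\eta_1)=0$ and $\E[eA_i]=0$.

Next, $A_i=-G(\eta_i)+g(\eta_i)U_i$, where $U_i=S_{b_i}+\rho_N(\eta_i)$ is centered, independent of $\eta_i$, and has variance at most $(k_i+1)J$. The product $g(\eta_i)U_i$ is orthogonal to every term of $S$, because each term involves only one of the independent variables. Hence
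\[
\E[SA_i]=-(1-u_{b_i})\beta,\qquad\E A_i^2\le C(k_i+1).
\]
In the same way, $\E[SA_0]=(1-u_{b_1})\beta$ and $\E A_0^2\le C(k+1)$.

The variables $A_1,\dots,A_k$ are independent and centered. Subtracting from $S$ its projection on their span preserves $\E[eS]=1$. Therefore
\[
\frac1{V^*}\le\E S^2-\sum_{i=1}^k\frac{(\E[SA_i])^2}{\E A_i^2}\le\Delta_0c^*-\kappa\sum_{i=1}^k\frac1{k_i+1}.
\]
Projecting on $A_0$ instead gives $1/V^*\le\Delta_0c^*-\kappa/(k+1)$. \qed

\section{Proof of Lemma~\ref{lem:many}}\label{app:many}

The first step is a version, with side information, of the asymptotic efficiency of Pitman's estimator \cite{PS,KYBM}. We prove it with the classical one-step construction \cite[Section 5.7]{vdV}. Call a function $H$ of the $Z_i$ and the digests \emph{equivariant} if adding $t$ to all $Z_i$ adds $t$ to $H$. The law of $Z_i$ and the digest $L^j$ of $T_i$ depends only on the \emph{type} $T_i^j$. There are finitely many types.

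\paragraph{One type.}
Let $(Z_i,L_i)$, $i\le n$, be independent copies of such a pair $(Z,L)$, with Fisher information $I$. Fix $\alpha\in(0,1)$. Approximate $\E[\rho_N(\eta)\mid Z,L]$ in $L^2$ by $\phi(Z,L)$, where each $\phi(\cdot,\ell)$ is in $C_c^\infty$. By \eqref{eq:ibp}, $\E\phi'=\E[\phi\rho_N(\eta)]$. So $\E\phi'$ and $\E\phi^2$ can both be made arbitrarily close to $I$. Then $\psi=(\phi-\E\phi)/\E\phi'$ satisfies
\[
\E\psi=0,\qquad\E\psi'=1,\qquad\E\psi^2\le(1+\alpha)/I,
\]
and $\psi,\psi',\psi''$ are bounded. Let $U$ be the mean of the first $n_0=\lceil\alpha n\rceil$ of the $Z_i$, and define the equivariant statistic
\[
H=U+\frac1{n-n_0}\sum_{i>n_0}\psi(Z_i-U,L_i).
\]
Given $U=x$, its mean is $x+\E\psi(Z-x,L)$, which is at most $C\min\{x^2,|x|\}$ in absolute value. Its conditional variance is at most $(\E\psi^2+C|x|)/(n-n_0)$. The variables $n_0U^2$ are uniformly integrable, since they have constant mean and converge in law to a limit with that mean. Also $U\to0$ in $L^2$. Hence $n\E\min\{U^4,U^2\}\to0$, and
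\[
\limsup_{n\to\infty}\,n\,\E H^2\le\frac{1+\alpha}{(1-\alpha)I}.
\]
Subtracting $\E H$ makes $H$ centered and keeps it equivariant.

\paragraph{Mixed types.}
Given $n$ children, discard the types that occur fewer than $n_1$ times, where $n_1$ is a large constant. This removes a bounded amount from $\sum_iI_i(L^j)$, which is at least $n/(2\sigma^2)$. Average the statistics of the other types with inverse-variance weights. Taking $\alpha$ small, then $n_1$ large, and then $k_1$ large, we find that any $n\ge k_1$ children admit an equivariant $H$ with
\[
\E H^2\le\frac{1+\delta/3}{\sum_{i\le n}I_i(L^j)}.
\]

\paragraph{The algorithm.}
By equivariance, $-H(D_1,\dots,D_n)=\xi_a-H(Z_1,\dots,Z_n)$. Thus $\xi_a$ can be estimated from the $D_i$ and the children's digests $L^j$ with mean square error $\E H^2$. Likewise $Z_1-H$ is a function of the differences $D_i-D_1$ and these digests, so $Z_1$ can be estimated from them with the same error. For fixed $n$ there are finitely many sequences of types. By martingale convergence, both errors are at most $(1+\delta/2)/\sum_{i\le n}I_i(L^j)$ after quantization by $q_r$, once $r$ is large.

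If $k_1\le k\le k_0$, use the first estimate with $n=k$. The root's digest $L^r$ contains all the data needed when $r\ge\max\{k_0,j+1\}$. If $k>k_0$, use the second estimate with $n=m\ge k_1$. Each complete block then has $\hat c\ge\sum_{i\in\text{block}}I_i(L^j)/(1+\delta/2)$. The incomplete block accounts for at most $mJ$ of a total $\sum_iI_i(L^j)\ge k_0/(2\sigma^2)$. For $k_0$ large in terms of $m$, Lemma~\ref{lem:unbiased} gives the claim. \qed

\end{document}
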